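# MD-LMPC: Global Optimality from One Demonstration for Mechanical Systems That Can Stop and for Dubins Cars among Separated Star-Shaped Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning Model Predictive Control (LMPC) stays safe by requiring every short plan to end in a previously visited state. Its multi-modal extension chooses well among demonstrated routes, but gives no guarantee for a route that was never demonstrated. We show that such routes can be discovered under the same terminal constraint. The proposed Mode-Discovering LMPC (MD-LMPC) occasionally adds a random proximal term to the LMPC objective. We assume a known deterministic model, open constraint and goal sets, and a global solver for the short-horizon problem. For nonlinear systems that are generically accessible in $r$ steps, horizon $r+1$ suffices to match every feasible deformation of the demonstration, and horizon $r$ does not suffice in general. We then prove convergence to the global infimum from any single demonstration, with an arbitrarily short look-ahead time, in two settings. The first covers analytic, possibly nonholonomic, mechanical systems with actuated velocities that can hold still everywhere and brake from the goal. Here the obstacles are arbitrary. The second covers a Dubins car moving between holding circles among star-shaped obstacles separated by more than its turning diameter. This threshold is exact. For minimum-time tasks with a steering margin, a cell-based variant has an explicit constant regret bound that does not involve the number of modes.

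## I. INTRODUCTION

Model Predictive Control (MPC) replaces a long optimal control problem by a sequence of short ones. When a task is repeated, Learning MPC (LMPC) [1] compensates for the short horizon with data. Each plan must end in a state visited in an earlier execution, and the recorded cost-to-go is the terminal cost. The resulting executions are feasible and their costs never increase, but the limit depends on the initial trajectory, which we call the *seed*.

W. Hashimoto and K. Hashimoto [2] identify two forms of this dependence. LMPC generally stays on the side of an obstacle on which it was seeded. It may also ignore a second seed that is initially expensive. Their Multi-Modal LMPC (MM-LMPC) addresses the second difficulty by keeping one memory per mode and choosing among modes with a bandit rule. Its logarithmic regret bound, also in the extended version [3], is relative to the best limiting cost among the modes that appear in the data. The first difficulty remains, and the experiments in [2], [3] supply one seed for every route. The number of routes can grow exponentially with the number of obstacles.

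This paper asks when one seed is enough. We propose *Mode-Discovering LMPC (MD-LMPC)* and analyze it for a known deterministic model with open constraint and goal sets, assuming that the short exploration problems are solved globally. The results are as follows.

1. If the system is generically accessible in $r$ steps, horizon $r+1$ suffices to match every feasible deformation of the seed within a prescribed cost cap (Theorem 2). No convexity is needed, and no rank condition is imposed on the seed or the deformation. With horizon $N$, the method also matches every learner that obeys the LMPC terminal constraint with horizon $N-r$ and the same cap (Theorem 3).
2. Consider an analytic mechanical system with actuated velocities that can hold still everywhere and brake from the goal. Any seed leads to the global optimum, for arbitrary obstacles and an arbitrarily short look-ahead. The required cost cap depends on the obstacles only through the seed cost and a braking time (Theorem 4).
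3. A Dubins car can neither stop nor reverse. For transfers between holding circles among star-shaped obstacles, one seed still suffices, with fast sampling and no cost cap, if all gaps exceed the turning diameter. At or below that width, no horizon gives any approximation ratio in the worst case (Theorem 5).
4. In minimum-time tasks with a steering margin, a cell-based variant has constant regret, linear in a covering number of the state space (Theorem 6).

Homotopy classes are therefore not an obstruction to safe learning in these settings. An execution can enter a new route, turn back and finish along the old one. It stays in the old class, but leaves stored states on the new route.

**Related works on optimality and safe exploration:** Optimality of LMPC fixed points is known for convex problems under regularity conditions [1], [4]. Safe sets have been expanded to admit new start states [4], [5]. Topology-driven MPC obtains its modes from a global planner [6], and asymptotically optimal planners [7], [8] may expand states that have no known continuation to the goal. The learner studied here has neither option. Safe exploration methods [9]–[12] treat unknown environments or dynamics, and their guarantees refer to a safely reachable or discoverable set. For the LMPC notion of safety, Theorems 4 and 5 prove that this set contains globally near-optimal trajectories. We know of no earlier result of this kind for LMPC among obstacles.

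Several ingredients are borrowed. Returning to a stored state before exploring, and keeping the best record in each cell, appear in [8], [13]. Moving one variable while the next few restore an end point resembles concerted rotation in polymer simulation [14]. Time scaling of mechanical trajectories is due to [15], and holding circles serve as terminal sets in [16]. The first-contact argument in Theorem 5 is modeled on the sliding method [17].

## II. Problem Formulation

Consider the constrained system

$$x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathcal Z\subset\mathbb R^n\times E, \tag{1}$$

with start $x_S$, goal set $\mathcal G\not\ni x_S$ and stage cost $h$. Some state coordinates may be angles. The input space $E$ is a separable Banach space. It is $\mathbb R^m$ for a discrete-time model. For a sampled continuous-time model, it is the space of continuous input signals on one sampling interval, with the supremum norm.

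An *arc* of length $\ell$ is a sequence $z=(x_0,u_0,\dots,x_\ell)$ satisfying (1). We write

$$J_{s,t}(z)=\sum_{k=s}^{t-1}h(x_k,u_k),\qquad J(z)=J_{0,\ell}(z).$$

A *trajectory* is an arc from $x_S$ that ends in $\mathcal G$. It may also visit $\mathcal G$ earlier. The objective is to approach

$$J^*=\inf\{J(z): z\text{ is a trajectory}\}.$$

An arc is *regular* if the derivative of $x_\ell$ with respect to $(u_0,\dots,u_{\ell-1})$ is onto.

**Assumption 1.** The sets $\mathcal Z$ and $\mathcal G$ are open. On $\mathcal Z$, the map $f$ is $C^1$, and $h$ is continuous and bounded below by a positive constant.

**Assumption 2 (Generic Accessibility).** There is an $r\ge1$ such that, from every state, the regular arcs of length $r$ are dense among the arcs of length $r$.

**Assumption 3 (One Seed).** A trajectory $z^0$ and a cost cap $B\in(J(z^0),\infty]$ are given.

Openness means that $J^*$ is the infimum over strictly feasible motions and that the target is a region. For a controllable linear system, Assumption 2 holds with $r$ the controllability index. If $f$ is analytic on $\mathbb R^n\times\mathbb R^m$, one regular input sequence of length $r$ from each state suffices.

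## III. Review of Learning Model Predictive Control (LMPC)

Let $\mathcal{SS}^j$ be the set of states stored in iterations $0,\dots,j$, where iteration $0$ is the seed. For $x\in\mathcal{SS}^j$, let $P^j(x)$ be the least recorded cost from the start to $x$. Let $Q^j(x)$ be the least recorded cost from $x$ to the next visit of $\mathcal G$. We set $Q^j=0$ on $\mathcal G$, and give both functions the value $+\infty$ where they are otherwise undefined. The best cost recorded so far is $Q^j(x_S)$.

At time $t$ of iteration $j$, LMPC considers

$$\min_\alpha\; J(\alpha)+Q^{j-1}(\operatorname{end}\alpha)\quad\text{over arcs }\alpha\text{ from }x_t\text{ of length }1,\dots,N. \tag{2}$$

It applies the first input of its plan and stops on reaching $\mathcal G$. We only require the plan to be no worse than the usual candidate. This is the remainder of the previous plan or, if nothing remains, the stored transition that attains $Q^{j-1}(x_t)$.

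The following definition isolates the safety mechanism.

**Definition 1 (Safe Learner).** An *$N$-safe learner* is any rule that produces trajectories $z^1,z^2,\dots$ such that every input applied at time $t$ of iteration $j$ begins an arc $\alpha$ of length at most $N$ with

$$J_{0,t}(z^j)+J(\alpha)+Q^{j-1}(\operatorname{end}\alpha)<B. \tag{3}$$

We denote by $J_N$ the infimum of the costs attained by all $N$-safe learners from the seed $z^0$.

For $B=\infty$, condition (3) is the terminal constraint of LMPC. It is also obeyed by MM-LMPC, whose terminal sets are subsets of the pooled one. A safe learner may know the whole problem and use unlimited computation. Thus $J_N=J^*$ means that the terminal constraint does not prevent global optimality.

## IV. Proposed Methodology: Mode-Discovering LMPC (MD-LMPC)

MD-LMPC uses one pooled memory and needs no mode classifier. It alternates ordinary LMPC iterations with exploratory ones.

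### A. Detours

Let $a$ be a stored state, and let $\alpha$ be an arc from $a$ of length at most $N$ such that

$$P^{j-1}(a)+J(\alpha)+Q^{j-1}(\operatorname{end}\alpha)<B. \tag{4}$$

The associated *detour* replays the best stored route to $a$, follows $\alpha$, and replays the best stored route from there to $\mathcal G$.

### B. Selection of Detours

Fix a sequence of tuples $(k,\ell,\lambda,\xi)$ that visits every nonempty open subset of $\mathbb N\times\{1,\dots,N\}\times\mathbb N\times E^N$ infinitely often, where $\mathbb N=\{1,2,\dots\}$. Independent draws from a distribution of full support have this property almost surely.

Given a tuple, let $a$ be the $k$-th state in order of storage. We solve

$$\min_\alpha\;\lambda\sum_{i=0}^{\ell-1}\|u_i-\xi_i\|^2+J(\alpha)+Q^{j-1}(\operatorname{end}\alpha) \tag{5}$$

to within $1/\lambda$ of the infimum, over arcs of length $\ell$ from $a$ that satisfy (4).

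### C. Summary of the Proposed Algorithm

> **Algorithm 1: MD-LMPC**
>
> **Input:** seed $z^0$, horizon $N$, cap $B$, and an infinite set $\mathcal E\subset\mathbb N$ with infinite complement.
>
> For $j=1,2,\dots$:
> 1. If $j\in\mathcal E$, take the next tuple. If $a$ exists and (5) is feasible, execute the resulting detour.
> 2. In every other case, execute the LMPC policy (2).
> 3. Store the trajectory $z^j$, record $c_j=J(z^j)$, and update $P^j$ and $Q^j$.

The set $\mathcal E$ may be arbitrarily sparse. The model and the constraints are evaluated only within $N$ steps of visited states, so no global map is used.

## V. Theoretical Analysis

Assumptions 1–3 hold throughout, and MD-LMPC uses a horizon $N\ge r+1$.

**Theorem 1 (Recursive Feasibility and Cost Bound).** *Every iteration of MD-LMPC ends in $\mathcal G$ with cost below $B$, and MD-LMPC is an $N$-safe learner. The costs of its LMPC iterations are non-increasing and converge to $c_\infty:=\lim_jQ^j(x_S)$.*

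*Proof.* At a stored state $x\notin\mathcal G$, the transition attaining $Q^{j-1}(x)$ satisfies $h(x,u)+Q^{j-1}(f(x,u))\le Q^{j-1}(x)$. As in [1], the candidate in (2) is therefore feasible, and the incurred cost plus the value of the plan never exceeds $Q^{j-1}(x_S)<B$. The iteration terminates because $h$ has a positive lower bound. Hence $Q^j(x_S)\le c_j\le Q^{j-1}(x_S)$.

During the first part of a detour, (3) holds with the next stored transition, because the trajectory being replayed costs less than $B$. During the rest, (3) follows from (4). ∎

We now describe the data collected over an entire run. Let $K$ be the closure of $\bigcup_j\mathcal{SS}^j$. Put $P=\inf_jP^j$ and $Q=\inf_jQ^j$. Their lower semicontinuous envelopes are denoted by $\underline P$ and $\underline Q$, so that $\underline P(x)=\sup_{\varepsilon>0}\inf_{|y-x|<\varepsilon}P(y)$.

**Lemma 1 (Short Arcs).** *Let $\alpha=(x_0,u_0,\dots,x_\ell)$, with $\ell\le N$, be an arc that is regular or ends in $\mathcal G$. Suppose that one of the following holds:*

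- *$\underline P(x_0)+J(\alpha)+\underline Q(x_\ell)<B$;*
- *$B=\infty$, $x_0\in K$ and $x_\ell\in K\cup\mathcal G$.*

*Then, for every $i$,*

$$x_i\in K,\qquad \underline P(x_i)\le\underline P(x_0)+J_{0,i}(\alpha),\qquad \underline Q(x_0)\le J(\alpha)+\underline Q(x_\ell).$$

*Proof.* Choose stored states $a_\nu\to x_0$ with $P(a_\nu)\to\underline P(x_0)$. If $\alpha$ is regular, choose $b_\nu\to x_\ell$ with $Q(b_\nu)$ finite and tending to $\underline Q(x_\ell)$. The implicit function theorem gives arcs $\alpha_\nu\to\alpha$ from $a_\nu$ to $b_\nu$. Otherwise $\alpha$ ends in $\mathcal G$, and we let $\alpha_\nu$ apply the inputs of $\alpha$ from $a_\nu$. Its end point $b_\nu$ is eventually in $\mathcal G$. In both cases, $P(a_\nu)+J(\alpha_\nu)+Q(b_\nu)<B$ for large $\nu$.

Fix such a $\nu$, and let $u^\nu$ be the inputs of $\alpha_\nu$. This arc satisfies (4) for all large $j$. There is a subsequence of exploratory iterations with starting state $a_\nu$ and length $\ell$ along which $\lambda\to\infty$ and $\lambda\sum_i\|u_i^\nu-\xi_i\|^2\to0$. Comparing the executed arcs $\hat\alpha$ with $\alpha_\nu$ in (5) gives

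$$\limsup\Big[\lambda\sum_i\|\hat u_i-\xi_i\|^2+J(\hat\alpha)+Q^{j-1}(\operatorname{end}\hat\alpha)\Big]\le J(\alpha_\nu)+Q(b_\nu)<\infty .$$

All terms are nonnegative. Therefore $\hat\alpha\to\alpha_\nu$ and $Q(a_\nu)\le J(\alpha_\nu)+Q(b_\nu)$.

The $i$-th state of $\hat\alpha$ is stored with cost-to-come $P^{j-1}(a_\nu)+J_{0,i}(\hat\alpha)$. So the $i$-th state of $\alpha_\nu$ lies in $K$, and $\underline P$ is at most $P(a_\nu)+J_{0,i}(\alpha_\nu)$ there. Letting $\nu\to\infty$ proves the lemma. ∎

Let $\mathcal T_T$ be the set of trajectories of length $T$ with cost below $B$. Identified with their inputs, they form an open subset of $E^T$. We call $z\in\mathcal T_T$ *learned* if

$$\underline P(x_t)\le J_{0,t}(z),\qquad t=0,\dots,T.$$

The learned trajectories form a relatively closed subset of $\mathcal T_T$, by lower semicontinuity. The seed is learned. So is the seed preceded by a wait at $x_S$, provided that the total cost is below $B$. Finally,

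$$z\text{ learned and }x_t\in\mathcal G\quad\Longrightarrow\quad c_\infty\le J_{0,t}(z). \tag{6}$$

Indeed, $\mathcal G$ is open, and $Q^j(x_S)\le P^j(y)$ for every $y\in\mathcal G$.

The *window at $s$* is the part of $z$ between times $s$ and $\min(s+r,T)$. We call $z$ *$t$-regular* if its windows at $s=t,\dots,T-r$ are regular. This is an open condition. By Assumption 2, it is also dense among the trajectories with given first $t$ inputs, because each window imposes an open dense condition.

**Lemma 2 (Propagation).** *Let $z\in\mathcal T_T$ be $t$-regular.*

*(a) If $z$ is learned, then $\underline Q(x_s)\le J_{s,T}(z)$ for all $s\ge t$.*

*(b) If $\underline P(x_s)\le J_{0,s}(z)$ for $s\le t$, and $\underline Q(x_s)\le J_{s,T}(z)$ for $s\ge\min(t+r,T)$, then $z$ is learned.*

*Proof.* Every window at $s\ge t$ is regular or ends in $\mathcal G$. For (a), start from $\underline Q(x_T)=0$ and apply Lemma 1 to the windows at $s=T-1,\dots,t$. For (b), apply it to the windows at $s=t,\dots,T-1$, each time obtaining the bound on $\underline P(x_{s+1})$. In every application, the sum in the first hypothesis of Lemma 1 is at most $J(z)<B$. ∎

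The next theorem passes from short arcs to whole trajectories. A deformation may meet singular windows, where an end point cannot be restored. The proof avoids them by freeing the inputs one at a time, starting from the last.

**Theorem 2 (Optimality over Deformations).** *If a connected component of $\mathcal T_T$ contains a learned trajectory, then all its trajectories are learned. In particular, $c_\infty$ is at most the infimum of $J$ over the component of the seed.*

*Proof.* The learned set is closed in $\mathcal T_T$, so it suffices to show that it is open. Let $W=W_0\times\dots\times W_{T-1}\subset\mathcal T_T$ be a product of open balls. We prove the following statement by downward induction on $t$.

$(H_t)$: If a trajectory in $W$ is learned, so is every trajectory in $W$ with the same first $t$ inputs.

Statement $(H_T)$ is trivial, and $(H_0)$ gives openness. Assume $(H_{t+1})$, and fix the first $t$ inputs of a learned trajectory in $W$. Let $A$ be the set of $\omega\in W_t$ for which the trajectories in $W$ beginning with $(u_0,\dots,u_{t-1},\omega)$ are learned. By $(H_{t+1})$, it is enough that one of them is learned. Thus $A$ is nonempty, and holding the later inputs fixed shows that $A$ is closed in $W_t$.

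Let $\omega\in A$. We are free to choose the later inputs so that the resulting learned trajectory $z\in W$ is $(t+1)$-regular. Put $e=\min(t+1+r,T)$. For $\omega'$ close to $\omega$, form $z'$ by replacing $u_t$ with $\omega'$ and proceeding as follows.

- If $t+1+r\le T$, adjust $u_{t+1},\dots,u_{t+r}$ by the implicit function theorem so that $x_e$ is unchanged.
- Otherwise, leave the later inputs unchanged.

For $\omega'$ close enough to $\omega$, the trajectory $z'$ lies in $W$ and is $(t+1)$-regular. It satisfies $\underline Q(x'_s)\le J_{s,T}(z')$ for $s\ge e$. In the first case this is Lemma 2(a) for $z$, and in the second it holds because $x'_T\in\mathcal G$.

The part of $z'$ between times $t$ and $e$ has length at most $r+1\le N$. Either it ends in $\mathcal G$, or its last $r$ steps are regular, which makes it regular. Lemma 1 gives $\underline P(x'_{t+1})\le J_{0,t+1}(z')$, and Lemma 2(b) shows that $z'$ is learned. Hence $A$ is open. Since $W_t$ is connected, $A=W_t$, which is $(H_t)$. ∎

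**Theorem 3 (Comparison with All Safe Learners).** *MD-LMPC satisfies*

$$J_N\le c_\infty\le J_{N-r}.$$

*If every arc of length $r$ is regular, then $c_\infty=J_N$.*

*Proof.* The lower bound follows from Theorem 1. For the upper bound, consider a trajectory $y$ with $J(y)<B$ made of three pieces: an initial part of a learned trajectory, an arc $\alpha$ of length at most $N-r$, and the part of a learned trajectory $\tilde z$ from some time $t$ onward. The last piece may be absent. We claim that $y$ is learned.

If the last piece is absent, this is Lemma 1. Otherwise, suppose first that $\tilde z$ is $t$-regular. Lemma 2(a) bounds $\underline Q$ along the last piece. The arc $\alpha$ followed by the window of $\tilde z$ at $t$ has length at most $N$, and it is regular or ends in $\mathcal G$. Lemma 1 bounds $\underline P$ along $\alpha$, and Lemma 2(b) shows that $y$ is learned. A general $\tilde z$ is a limit of $t$-regular trajectories with the same first $t$ inputs. These are eventually learned by Theorem 2, so the claim follows by closedness.

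Now take any $(N-r)$-safe learner, and assume inductively that its earlier trajectories are learned. So are their truncations at visits of $\mathcal G$. In its current iteration, let $y^t$ consist of the first $t$ executed steps, the arc in (3), and that learner's best stored continuation. The claim applies to $y^0$. It then applies to each $y^{t+1}$, which shares its first $t+1$ steps with $y^t$. The executed trajectory is a truncation of the last $y^t$, so it is learned. By (6), $c_\infty\le J_{N-r}$.

If all arcs of length $r$ are regular, the claim holds for $\alpha$ of length up to $N$. An arc of length at least $r$ is already regular, and a shorter one can be extended along $\tilde z$ to length $r$ or to the goal. Hence $c_\infty\le J_N$. ∎

**Remark 1 (Horizon $r$ Is Not Enough).** Let the state list the last $r$ values of a scalar sequence whose increment is the input $u\in(1/2,3/2)$. Take $h\equiv1$, $x_S=(1-r,\dots,0)$ and the seed $u\equiv1$. The goal is to exceed a large number $D$.

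All arcs of length $r$ are regular. The trajectories with the length of the seed form a convex set, so Theorem 2 and (6) give $c_\infty\le2D/3+1$. For an $r$-safe learner, each new value either is a coordinate of a stored state or exceeds $D-3r/2$. By induction, all visited values up to that level are integers, so the increments between them equal one. It follows that $J_r\ge D-r$.

We turn to global optimality. Consider

$$\dot q=G(q)v,\qquad M(q)\dot v+C(q,v)+g(q)=u, \tag{7}$$

with $q\in\mathbb R^d$ and $v,u\in\mathbb R^m$. The constraints $q\in F$, $v\in V$ and $u\in U$ are imposed at all times. The system is sampled with period $\delta$, with $E=C([0,\delta],\mathbb R^m)$. The stage cost is the integral of a continuous running cost $L(q,v,u)$ satisfying $0<L_{\min}\le L\le L_{\max}$.

**Assumption 4 (Mechanical System That Can Stop).**

1. The functions in (7) are analytic, $M$ is invertible, and $C$ is homogeneous quadratic in $v$. The columns of $G$ and their iterated Lie brackets span $\mathbb R^d$ at every point.
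2. The sets $F,V,U$ are bounded and open, $V$ and $U$ are convex, and $V=-V$. We fix $m_0>0$ with $|M(q)v|\le m_0$ on $F\times V$.
3. There is a $\mu>0$ such that $U$ contains the ball of radius $\mu$ about $g(q)$ for every $q\in F$.
4. The start is $x_S=(q_S,0)$. From every state in the open set $\mathcal G$, the system can be brought to rest admissibly within time $T_b$.

This class includes point masses, fully actuated manipulators and wheeled vehicles that can reverse. The free space $F$ may have any shape.

**Theorem 4 (Global Optimality for Mechanical Systems).** *Let Assumption 4 hold. For every $\delta>0$, every $N\ge2$ and every seed, MD-LMPC attains $c_\infty=J^*$ whenever*

$$B>B_0:=J(z^0)+L_{\max}\Big(\frac{4J(z^0)}{L_{\min}}+4T_b+\frac{2m_0}{\mu}+9\delta\Big).$$

*Proof.* *Step 1: accessibility.* Assumption 1 follows from smooth dependence of solutions on states and inputs. For Assumption 2 we use Sontag's theorem [18]. For an analytic system satisfying the strong accessibility rank condition everywhere, a dense set of inputs in $C^\infty([0,\delta],\mathbb R^m)$ gives a controllable linearization from every initial state for which the solution exists.

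The rank condition is invariant under invertible feedback, which turns (7) into $\dot q=G(q)v$, $\dot v=\tilde u$. The brackets of the input fields $\partial/\partial v_i$ with the drift are the columns of $G$, up to sign. Their iterated brackets span the remaining directions. So Assumption 2 holds with $r=1$.

*Step 2: a smooth near-optimal motion.* Fix $\varepsilon>0$ and a trajectory of cost at most $\min\{J^*+\varepsilon,J(z^0)\}$. Its duration is at most $J(z^0)/L_{\min}$. Append a braking maneuver, and extend the motion by rest to all real times.

Convolve $v$ with a smooth probability kernel $\varphi$ supported in $[0,\varepsilon']$. Call the result $\bar v$, and obtain $\bar q$ and $\bar u$ from (7) with $\bar q(0)=q_S$. As $\varepsilon'\to0$, we have $(\bar q,\bar v)\to(q,v)$ and $\bar u-u*\varphi\to0$ uniformly. The values of $u*\varphi$ lie in a fixed compact subset of the convex set $U$, and $\bar u\to u$ almost everywhere.

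For small $\varepsilon'$, the smooth motion is therefore admissible. It visits $\mathcal G$ at a sampling instant with accumulated cost at most $J^*+2\varepsilon$. It is at rest for $t\le0$ and for $t\ge T_1$, where $T_1$ is a multiple of $\delta$, no earlier than that visit, with

$$T_1\le J(z^0)/L_{\min}+T_b+2\delta .$$

*Step 3: a family of round trips.* Let $T_2$ be the least multiple of $\delta$ with $T_2\ge2m_0/\mu$. Define a $C^1$ function $\sigma$ by $\sigma(0)=0$ and

$$\dot\sigma=1\text{ on }[0,2T_1],\qquad \ddot\sigma=-2/T_2\text{ on }[2T_1,2T_1+T_2],\qquad \dot\sigma=-1\text{ on }[2T_1+T_2,4T_1+T_2].$$

It returns to zero at time $4T_1+T_2$. For $s\in[0,1]$, put $\beta=s\dot\sigma$ and

$$q_s(t)=\bar q(s\sigma(t)),\qquad v_s(t)=\beta(t)\,\bar v(s\sigma(t)).$$

This motion leads from $x_S$ back to $x_S$, with $q_s\in F$ and $v_s\in V$. It solves (7) with

$$u_s=\beta^2\bar u(s\sigma)+(1-\beta^2)g(q_s)+s\ddot\sigma\,M(q_s)\bar v(s\sigma). \tag{8}$$

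Where the last term vanishes, $u_s\in U$ by convexity. Where it does not, $\sigma\ge2T_1$ and $s\sigma<T_1$, so $s<1/2$. Then $1-\beta^2\ge3/4$, and the last term has norm at most $\mu/2$. Thus $u_s$ is a convex combination of $\bar u(s\sigma)$ and a point within $2\mu/3$ of $g(q_s)$, and again $u_s\in U$.

The input $u_s$ is continuous on each sampling interval and depends continuously on $s$ in the supremum norm. Appending the seed gives a continuous family of trajectories of equal length and of cost at most $B_0$.

The member $s=0$ waits at $x_S$ and then follows the seed, so it is learned. By Theorem 2, the member $s=1$ is learned. It begins with the motion of Step 2, so (6) gives $c_\infty\le J^*+2\varepsilon$. ∎

The preceding proof slows the system down and reverses it. Neither is possible for the Dubins car

$$\dot p=(\cos\theta,\sin\theta),\qquad\dot\theta=u,\qquad|u|<1, \tag{9}$$

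whose turning diameter is $2$. We sample (9) as above, with a continuous running cost bounded below by a positive constant. The position $p$ must avoid the obstacles at all times.

Fix $\rho>1$, and let

$$\zeta(x)=p+\rho(\sin\theta,-\cos\theta).$$

This is the center of the *holding circle* traced from $x=(p,\theta)$ with $u=-1/\rho$. Let $F_\rho$ be the set of points at distance more than $\rho$ from all obstacles.

**Assumption 5 (Transfer between Holding Circles).** There are finitely many compact star-shaped obstacles, at pairwise distance at least $w$. Moreover, $\zeta(x_S)\in F_\rho$, and $\mathcal G=\{x:\zeta(x)\in\Gamma\}$ for an open set $\Gamma\subset F_\rho$.

**Theorem 5 (Exact Gap Threshold for the Dubins Car).**

*(a) Let Assumption 5 hold with $w>2$ and $1<\rho<w/2$. If $\delta<(w-2\rho)/(1+\rho)$, $N\ge2$ and $B=\infty$, then MD-LMPC attains $c_\infty=J^*$ from every seed.*

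*(b) Let $0<w\le2$. For all $\rho>1$, $\delta>0$, $N$ and $\Lambda$, there is a minimum-time task satisfying Assumption 5, with two rectangular obstacles, and a seed for which $J_N\ge\Lambda J^*$, even with $B=\infty$.*

*Proof of (a).* A covector $(a,b)\in\mathbb R^2\times\mathbb R$ annihilates the input derivative of one step exactly when

$$b+\int_s^\delta a\cdot(-\sin\theta(t),\cos\theta(t))\,dt=0\qquad\text{for all }s\in[0,\delta].$$

For a nonzero covector, this forces $\theta$ to be constant. So a step is regular whenever its input is not identically zero, and Assumption 2 holds with $r=1$.

We use the following consequence of Lemma 1.

(M) *If both steps of an arc $x_0,x_1,x_2$ are regular, $x_0\in K$ and $x_2\in K\cup\mathcal G$, then $x_1\in\operatorname{int}K$.*

Indeed, by the implicit function theorem, every point near $x_1$ is the middle state of a regular arc from $x_0$ to $x_2$.

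*Step 1: one holding circle lies in $K$.* The holding circle through the last state of the seed is admissible and lies in $\mathcal G$. Its intersection $A$ with $K$ is closed and nonempty. By (M), the rotation $A'$ of $A$ by one sampling step lies in the relative interior $A^\circ$ of $A$. The sets $A$ and $A'$ have equal measure, so the open set $A^\circ\setminus A'$ is empty. Hence $A'$ is both open and closed, and $A$ is the whole circle.

*Step 2: every state with $\zeta(x)\in F_\rho$ lies in $K$.* The centers whose entire holding circle lies in $K$ form a relatively closed subset of $F_\rho$. It is nonempty by Step 1, and it is open by (M) and compactness of the circle.

It remains to see that $F_\rho$ is connected. The closed $\rho$-neighborhoods of the obstacles are disjoint, compact and star-shaped, so each has a connected complement. By Janiszewski's theorem [19], a finite disjoint union of compact planar sets with connected complements has a connected complement.

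*Step 3: motions close to an obstacle.* Take any trajectory, of duration $\tau$. Approximate its input in $L^1$ by a nonzero polynomial with values in $(-1,1)$. A close enough approximation is again a trajectory and changes the cost arbitrarily little.

Extend this motion to all real times by moving the input linearly to $-1/\rho$ over a short interval at each end, and then holding it. We obtain an admissible motion $x(t)=(p(t),\theta(t))$ whose input is continuous and vanishes on no interval. It satisfies $\zeta(x(t))\in F_\rho$ for $t\notin[0,\tau]$. We show that $x(t)\in K$ for every $t$.

Fix an obstacle $O$, and place the origin at a point about which it is star-shaped. For $\kappa\ge1$, put

$$x_\kappa(t)=(\kappa p(t),\theta(t)).$$

Traversed at unit speed, this curve solves (9) with input $u/\kappa$. It avoids $O$, because $O\subset\kappa O$, although it may hit other obstacles. Define

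$$\Delta=\{(\kappa,t):\kappa\ge1,\ \operatorname{dist}(\zeta(x_\kappa(t)),O)\le\rho\}.$$

The closed disk bounded by the holding circle of $x_\kappa(t)$ lies inside $\kappa$ times the corresponding disk of $x(t)$. For $t\notin[0,\tau]$, that dilated disk misses $\kappa O\supset O$. For $t\in[0,\tau]$, the norm $|p(t)|$ has a positive lower bound, so $(\kappa,t)\notin\Delta$ for uniformly large $\kappa$. Hence $\Delta$ is compact.

Suppose that the compact set $\Delta'=\{(\kappa,t)\in\Delta:x_\kappa(t)\notin\operatorname{int}K\}$ is nonempty. Choose $(\kappa,t)\in\Delta'$ with $\kappa$ maximal, and consider the two-step arc of $x_\kappa$ between the parameters $t_\pm=t\pm\delta/\kappa$. The center $\zeta$ moves at speed at most $1+\rho$, so along this arc

$$\operatorname{dist}(\zeta,O)\le\rho+(1+\rho)\delta<w-\rho. \tag{10}$$

The position therefore stays at distance less than $w$ from $O$ and meets no other obstacle. The arc is admissible, and both its steps are regular.

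For $\kappa'$ slightly larger than $\kappa$, the states $x_{\kappa'}(t_\pm)$ still satisfy $\operatorname{dist}(\zeta,O)<w-\rho$. If this distance is at most $\rho$, the state lies in $K$ by maximality of $\kappa$. Otherwise $\zeta\in F_\rho$, and the state lies in $K$ by Step 2. Since $K$ is closed, $x_\kappa(t_\pm)\in K$. Now (M) gives $x_\kappa(t)\in\operatorname{int}K$, a contradiction.

Thus $\Delta'$ is empty for every obstacle. Taking $\kappa=1$ and using Step 2, we obtain $x(t)\in K$ for all $t$. Lemma 1, applied to successive steps, shows that the trajectory is learned. By (6), $c_\infty=J^*$. ∎

*Proof of (b).* Choose $D>4+2(N+1)\delta$ such that $D+2\rho+2$ is a multiple of $\delta$. Take the obstacles

$$[0,D]\times[w/2,H]\qquad\text{and}\qquad[0,D]\times[-H,-w/2].$$

Start at $(-\rho-1,0)$ with $\theta=0$. Let $\Gamma$ be the open disk of radius $1/2$ about $(D+\rho+1,-\rho)$, and let the cost be the elapsed time. Driving straight shows that $J^*\le D+2\rho+2$. The seed goes around the outside of the obstacles.

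Let the *core* be the region $2<p_1<D-2$, $|p_2|<w/2$. No trajectory has $\cos\theta=0$ in the core. Otherwise, during the $\pi/2$ time units before and after that instant, it would remain in the corridor while $p_2$ changed by at least

$$\int_{-\pi/2}^{\pi/2}\cos s\,ds=2\ge w .$$

A trajectory that enters the core must therefore cross it.

Consider the first iteration of an $N$-safe learner that does so. At some sampling instant it is in the core, within $\delta$ of the line $p_1=D/2$. Every arc of length at most $N$ from there ends in the core, which contains no stored state and no goal state. This contradicts (3). All iterations must go around the obstacles, so $J_N\ge H$. Choosing $H$ large completes the proof. ∎

Theorems 2–5 give no rate. For $h\equiv1$, costs are integers, so $c_\infty$ is attained after finitely many iterations. If also $B<\infty$, the regret relative to $c_\infty$ is at most a run-dependent constant plus $B$ times the number of exploratory iterations so far.

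An explicit bound is available with a different selection rule. Let $h\equiv1$ and let $B$ be a finite integer. Cover the states of all trajectories of cost below $B$ by $S$ cells of diameter at most $\eta/2$, and count $\mathcal G$ as one more cell. Label each cell by the minima of $P^j$ and of $Q^j$ over its stored states. The *cell rule* executes a detour whenever some detour lowers a label, and runs LMPC otherwise.

A trajectory of length $kr$ is *$\eta$-steerable* if, for each $i<k$, every point within $\eta$ of $x_{ir}$ can be joined to every point within $\eta$ of $x_{(i+1)r}$ by an arc of length $r$.

**Theorem 6 (Regret Bound Independent of the Number of Modes).** *Let $h\equiv1$ and $N\ge2r$. Let $z_s$, $s\in[0,1]$, be a continuous family of $\eta$-steerable trajectories of length $kr<B$. Suppose that $z_0$ is the seed, possibly preceded by a wait at $x_S$, and that $z_1$ visits $\mathcal G$ at time $J^*$. Under the cell rule, all but at most $2(S+1)B$ iterations are globally optimal, and*

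$$\sum_{j=1}^\infty(c_j-J^*)\le2(S+1)B^2 .$$

*Proof.* There are $2(S+1)$ non-increasing labels with values in $\{0,\dots,B-1,\infty\}$. So there are at most $2(S+1)B$ detours, each of cost below $B$. It remains to show that a trajectory of cost $J^*$ is stored whenever no detour lowers a label. Fix such a moment, and write $P$ and $Q$ for the current tables.

Call $z_s$ *tracked* if there are points $a_i$, $0\le i<k$, and $b_i$, $0<i\le k$, within $\eta/2$ of its states $x_{ir}$ such that

$$P(a_i)\le ir,\qquad Q(b_i)\le(k-i)r .$$

We can always take $a_0=x_S$ and $b_k=x_{kr}$. The trajectory $z_0$ is tracked.

Suppose that $z_s$ is tracked and that the states $x'_t$ of $z_{s'}$ are within $\eta/2$ of those of $z_s$. For $0<i<k$, steerability gives an arc of length $2r$ from $a_{i-1}$ through $x'_{ir}$ to $b_{i+1}$. Its detour costs at most $kr<B$ and would store $x'_{ir}$ with $P\le ir$ and $Q\le(k-i)r$. It lowers no label, so a cell of diameter at most $\eta/2$ containing $x'_{ir}$ already holds states with these bounds. Thus $z_{s'}$ is tracked. By uniform continuity, $z_1$ is tracked.

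If $J^*\le2r$, follow $z_1$ from $x_S$ until time $J^*$. Otherwise put $i=\lfloor J^*/r\rfloor-1$, steer from $a_i$ to the state of $z_1$ at time $(i+1)r$, and follow $z_1$ until time $J^*$. In both cases, this is a detour reaching $\mathcal G$ at cost at most $J^*$. It does not lower the $P$-label of $\mathcal G$, so that cost is already recorded. ∎

For a minimum-time task under Assumption 4 with $G=I$, every step is regular. If $B>B_0$, the compact family in the proof of Theorem 4, with $\varepsilon<1/2$, then satisfies the hypotheses for some $\eta>0$. The number $S$ is a covering number of the state space. It does not count routes, but it is exponential in the state dimension.

## VI. Case Study

We apply the analysis to the benchmark of [2]. The conclusions are derived by hand, and no simulation is involved.

### A. Setup

The model is

$$p_{t+1}=p_t+v_t(\cos\theta_t,\sin\theta_t),\qquad v_{t+1}=v_t+a_t,$$

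with inputs $\theta_t$ and $|a_t|<1$. Unlike (9), this vehicle can stop. It starts at rest at the origin and must avoid the ellipse with center $(27,6)$ and semi-axes $16$ and $11$. We take $h\equiv1$, and let $\mathcal G$ be any open ball of radius at most $1/2$ about $(54,0,0)$. A single strictly feasible seed is given, which may pass above the ellipse.

### B. Results

The Jacobian of $x_2$ with respect to $(a_0,\theta_1,a_1)$ has determinant $\pm(v_0+a_0)$. Hence $r=2$, and we take $N=3$.

In $T\le14$ steps, the vehicle covers a distance of at most $\sum_{t<T}\min(t,T-t+1/2)\le52$, so $J^*\ge15$. Conversely, consider the speeds

$$(v_0,\dots,v_{15})=\gamma\,(0,1,\dots,7,7,\dots,1,0),\qquad\gamma=\sqrt{765}/28<1 .$$

They traverse the two legs $(0,0)\to(27,-6)\to(54,0)$. On the ellipse, $2p_1+9p_2\ge108-\sqrt{10825}>0$. The ellipse therefore lies strictly above the line of the first leg and, by symmetry, above that of the second. Thus $J^*=15$.

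Now follow such a two-leg motion, retrace it, and append the seed. First raise the speed factor from $0$ to $\gamma$, with both legs pointing along $(27,-6)$. Then rotate the second leg to the direction $(27,6)$. Every position stays on or below one of the two lines, so this deformation is feasible.

If $B>J(z^0)+30$, Theorem 2 and (6) show that MD-LMPC reaches the optimal cost $15$ after finitely many iterations. For comparison, [2] uses two seeds and the exact target point, and reports costs of 17 for MM-LMPC and 18 for LMPC after 20 iterations. We make no claim about the cost of MD-LMPC after that many iterations.

## VII. Conclusion

We studied which modes can be found under the LMPC terminal constraint when they have not been demonstrated. Under generic accessibility in $r$ steps, horizon $r+1$ suffices to match every feasible deformation of the seed within the cost cap. One seed gives the global optimum for the mechanical systems of Assumption 4 among arbitrary obstacles. For a Dubins car moving between holding circles among star-shaped obstacles, the corresponding worst-case guarantee holds exactly when the gaps exceed the turning diameter.

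The analysis requires an exact model, strict feasibility and global solutions of the short exploration problems. Exploratory iterations may cost more than the seed, and an explicit iteration bound was obtained only for the cell rule. Rates for the randomized rule and robustness to disturbances remain open.

## References

[1] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Automatic Control*, vol. 63, no. 7, 2018.

[2] W. Hashimoto and K. Hashimoto, "MM-LMPC: Multi-modal learning model predictive control via bandit-based mode selection," arXiv:2510.00410, 2025.

[3] W. Hashimoto, K. Hashimoto, and M. Kishida, "MM-LMPC: Multi-modal learning model predictive control via mode-specific terminal design and bandit-based exploration," arXiv:2609.15623, 2026.

[4] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153, 2020.

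[5] B. Thananjeyan et al., "ABC-LMPC: Safe sample-based learning MPC for stochastic nonlinear dynamical systems with adjustable boundary conditions," in *Workshop on the Algorithmic Foundations of Robotics*, 2020.

[6] O. de Groot, L. Ferranti, D. M. Gavrila, and J. Alonso-Mora, "Topology-driven parallel trajectory optimization in dynamic environments," arXiv:2401.06021, 2024.

[7] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robotics Research*, vol. 30, no. 7, 2011.

[8] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robotics Research*, vol. 35, no. 5, 2016.

[9] M. Turchetta, F. Berkenkamp, and A. Krause, "Safe exploration in finite Markov decision processes with Gaussian processes," in *Advances in Neural Information Processing Systems*, 2016.

[10] D. Fridovich-Keil, J. F. Fisac, and C. J. Tomlin, "Safely probabilistically complete real-time planning and exploration in unknown environments," arXiv:1811.07834, 2018.

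[11] B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe, and D. Baumann, "GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems," arXiv:2201.09562, 2022.

[12] L. Vignola, B. D. Lee, M. Prajapat, M. Wendl, M. Zeilinger, A. Krause, and Y. As, "Sampling-based safe reinforcement learning," arXiv:2605.19469, 2026.

[13] A. Ecoffet, J. Huizinga, J. Lehman, K. O. Stanley, and J. Clune, "First return, then explore," *Nature*, vol. 590, 2021.

[14] L. R. Dodd, T. D. Boone, and D. N. Theodorou, "A concerted rotation algorithm for atomistic Monte Carlo simulation of polymer melts and glasses," *Molecular Physics*, vol. 78, 1993.

[15] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dynamic Systems, Measurement, and Control*, vol. 106, 1984.

[16] T. Schouwenaars, J. How, and E. Feron, "Receding horizon path planning with implicit safety guarantees," in *American Control Conference*, 2004.

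[17] H. Berestycki and L. Nirenberg, "On the method of moving planes and the sliding method," *Bol. Soc. Brasileira de Matemática*, vol. 22, 1991.

[18] E. D. Sontag, "Universal nonsingular controls," *Systems & Control Letters*, vol. 19, 1992.

[19] M. H. A. Newman, *Elements of the Topology of Plane Sets of Points*, 2nd ed. Cambridge University Press, 1951.
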